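\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[linewidth=1pt]{mdframed}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\clos}{\overline{\Gamma^{\cap}}}
\newcommand{\one}{\mathds{1}}

\title{A dichotomy for the partition function of a generalized pattern-based energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized pattern-based energy scores a word $x\in D^n$ by the occurrences of predicates from a language $\Gamma$ on segments of adjacent variables. We consider simple languages, whose predicates are cartesian products, and ask for which of them exact inference can avoid an exponential dependence on the maximal arity $l$.

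We introduce the coupling width $w$ of $\Gamma$. It is the largest treewidth of a chain together with disjoint pairwise interactions that the patterns induce when every variable is restricted to two letters. We show that the partition function of every simple language can be computed with $n\cdot 2^{Q\log^2N}$ operations, where $N=l(|D|+|\Gamma|)$ and $Q=2^{\cO(\sqrt{\log l\cdot\log(w\log l)})}$. For semiring circuits this expression for $Q$ is optimal up to the hidden constant.

For languages that contain a first-order chain with one hidden bit, and have $\log N=l^{o(1)}$, we obtain a dichotomy. Dynamic programs and linear programs of size $n^{\cO(1)}2^{l^{o(1)}}$ exist if and only if $w=l^{o(1)}$. The same criterion holds for arbitrary algorithms, unless satisfiability has subexponential circuits for infinitely many input lengths.
\end{abstract}

\section{Introduction}
In a valued constraint satisfaction problem (VCSP) one minimizes a sum $E(x)$ of cost functions over assignments of values from a finite domain $D$. The counting version asks for the partition function $\sum_x e^{-E(x)}$. Both tasks are hard, and one would like to know exactly which structures make them easier. For pairwise costs on a prescribed graph the answer is the treewidth. Small treewidth allows dynamic programming, while large treewidth gives a grid minor and hence hardness~\cite{CSH}.

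Sequence labeling leads to VCSPs for which treewidth is the wrong measure. Their variables form a chain, and their cost functions detect long patterns~\cite{KP,Ye,TK}. Given a set $\Gamma$ of predicates over $D$, the generalized pattern-based energy of~\cite{Tak} is
\begin{equation}\label{eq:energy}
E(x)=\sum_{\varrho\in\Gamma}\ \sum_{\substack{[i,j]\subseteq[1,n]\\ j-i+1=\|\varrho\|}} f^\varrho_{ij}\cdot[x_{i:j}\in\varrho],\qquad x\in D^n,
\end{equation}
where $\|\varrho\|$ is the arity of $\varrho$. The language $\Gamma$ is \emph{simple} if all its predicates are products of subsets of $D$. This covers words with wildcards and words over classes of letters. Let $l$ be the largest arity.

Generic algorithms spend about $|D|^l$ operations per position. Takhanov~\cite{Tak} posed the problem of avoiding this dependence on $l$. For simple languages he obtained the bound $\cO(n|D|^2|\clos|^2)$, where $\clos$ is the closure of $\Gamma$ under prefixes and right-aligned intersections. A small closure, however, is only a sufficient condition. When it is large, one does not learn whether the language is hard or whether scanning from left to right is a poor method for it.

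We determine when the exponential dependence can be avoided. The only obstruction turns out to be a pairwise model of large treewidth that is hidden among the patterns. We measure it by the \emph{coupling width} $w=w(\Gamma)$, defined in Section~\ref{sec:width}. With $N=l(|D|+|\Gamma|)$, the results are as follows.
\begin{itemize}
\item For every simple language, the partition function with arbitrary weights and the minimum with nonpositive weights can be computed with $n\cdot2^{Q\log^2N}$ operations, where $Q=2^{\cO(\sqrt{\log l\cdot\log(w\log l)})}$ (Theorem~\ref{thm:alg}). In particular, $Q=l^{o(1)}$ whenever $w=l^{o(1)}$.
\item If the language is \emph{chained}, then every $(\min,+)$-circuit has size $2^{\Omega(w)}$ and every linear extended formulation has size $2^{w^{\Omega(1)}}$ (Theorem~\ref{thm:lower}). This gives a dichotomy (Theorem~\ref{thm:dich}).
\item The intermediate growth rate of $Q$ is the true one for circuits (Theorem~\ref{thm:tight}). For instance, some languages with $w=\cO(\sqrt{\log l})$ need $\exp(2^{\Omega(\sqrt{\log l})})$ gates.
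\end{itemize}

Roughly, a language is chained if it contains all bigrams and its longer patterns never determine a letter completely. Any language becomes chained, with the same $l$ and $w$, when we put it on top of a hidden Markov chain with two states per label. The lower bounds use this assumption, and the algorithm does not.

\section{Related work}
Dynamic programming for pattern-based potentials was developed in~\cite{KP,Ye,TK}. It was extended to predicates in~\cite{Tak} and to regular expressions in~\cite{PKP}. These algorithms scan the word once and keep a state that describes the partially matched patterns. Table~\ref{tab} compares their bounds with ours. We show in Section~\ref{sec:width} that $w\le\log|\clos|+1$, and in Section~\ref{sec:ex} that the closure can be exponential when $w\le2$. When the closure has polynomial size, the algorithm of~\cite{Tak} remains the faster one.

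\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|}
\hline
Method & Number of operations\\ \hline
expansion into words~\cite{TK} & $n\cdot\big(l\,|D|\sum_{\varrho\in\Gamma}|\varrho|\big)^{\cO(1)}$\\ \hline
closure~\cite{Tak} & $\cO(n|D|^2|\clos|^2)$\\ \hline
Theorem~\ref{thm:alg} & $n\cdot 2^{Q\log^2N}$\\ \hline
any $(\min,+)$-circuit, chained $\Gamma$ (Theorem~\ref{thm:lower}) & at least $(4/3)^{2w/9}$\\ \hline
\end{tabular}
\caption{Bounds for simple languages.}\label{tab}
\end{table}

\subsection{Structural restrictions of unbounded arity}
Large treewidth implies lower bounds for inference in pairwise models~\cite{CSH} and for their polytopes~\cite{AFHMS}. Structural classifications of CSPs are known for bounded arity~\cite{Grohe} and for relations given as lists of tuples~\cite{Marx}. They do not apply to products, whose lists can be exponentially long.

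Over $D=\{0,1\}$, sums of weighted products are the subject of MaxSAT and pseudo-Boolean optimization. Sufficient conditions for tractability include $\beta$-acyclicity~\cite{BCM}, a given decomposition of small ps-width~\cite{STV}, and bounded incidence treewidth~\cite{CDD}. The closest necessary conditions that we know of are due to Del Pia and Khajavirad~\cite{DK}. They require the arity to be bounded, or logarithmic in the treewidth, and they allow a worst-case choice of products on each scope. In our setting the products are prescribed and their arity is unrestricted.

It is not evident that grids should be the only obstruction. For independent sets the analogous statement is false: Bonnet and Chang~\cite{BC} proved NP-hardness on graphs with no $5\times5$ grid as an induced minor.

\subsection{Sources of the techniques}
We count the leaves of a decision tree by its positive answers, as in~\cite{EH}. Branching on an element that destroys a fixed fraction of some class of objects follows~\cite{PPR}. Collecting many separators with small overlap follows~\cite{GL}, and ball growing goes back to~\cite{Awe}. Theorem~\ref{thm:lower} adapts standard rectangle arguments~\cite{JS,BCMS,Kor} and grid reductions~\cite{CSH,AFHMS}. The switches of Section~\ref{sec:tight} play a role similar to the column bicliques of~\cite{BC}. The main new ingredients are the procedure that finds a separator while inspecting few intervals of the chain (Section~\ref{sec:alg}) and the construction which shows that its cost is necessary.

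\section{Pattern-based potentials and their configurations}
Throughout, $\Gamma$ is a finite simple language of nonempty predicates, $l\ge4$, and logarithms are binary. We write $[n]=\{1,\dots,n\}$. A \emph{box} is a product $\Omega_1\times\dots\times\Omega_n$ of subsets of $D$. An \emph{occurrence} $\tau$ is a predicate of $\Gamma$ placed on a segment of $[n]$, called its \emph{span}. We regard it as a box $\tau_1\times\dots\times\tau_n$ with $\tau_p=D$ outside the span. The set of occurrences is $\Lambda$. Let $\mathcal R=(R,\oplus,\otimes)$ be a commutative semiring with unit $\one$.

\begin{mdframed}
The task $PPSS^{\oplus}(\Gamma,\mathcal R)$ is the following.

{\bf Instance}: a number $n$, unary weights $u_p(c)\in R$ for $p\in[n]$, $c\in D$, and weights $d_\tau\in R$ for $\tau\in\Lambda$.

{\bf Solution}: the value
\[
Z=\bigoplus_{x\in D^n}\ \bigotimes_{p\in[n]}u_p(x_p)\otimes\bigotimes_{\tau\in\Lambda:\,x\in\tau}(\one\oplus d_\tau).
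\]
\end{mdframed}

\begin{remark}
This is the summation task of~\cite{Tak} with pattern weights of the form $\one\oplus d$. In a ring every weight has this form, so we obtain the partition function of~\eqref{eq:energy} with no restriction on signs. Over $(\min,+)$ we obtain minimization with nonpositive pattern weights and arbitrary unary terms, denoted $PPM^-(\Gamma)$. Integer weights $f$ of both signs can be handled in the ring $\mathbb Z[t,t^{-1}]$, by using the weights $t^f$ and reading the lowest degree of $Z$. Each operation then takes pseudopolynomial time.
\end{remark}

A \emph{configuration} is a pair $(x,T)$ with $x\in D^n$ and $T\subseteq\{\tau\in\Lambda:x\in\tau\}$. It is \emph{saturated} if equality holds. Expanding the products gives
\[
Z=\bigoplus_{(x,T)}\ \bigotimes_{p}u_p(x_p)\otimes\bigotimes_{\tau\in T}d_\tau .
\]
Let $P(\Gamma,n)$ be the convex hull of the configurations in the coordinates $[x_p=c]$ and $[\tau\in T]$. An \emph{extended formulation} is a polyhedron that projects onto $P(\Gamma,n)$, and its size is the number of its inequalities.

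A \emph{circuit} has weights and constants as inputs, and binary gates $\oplus$ and $\otimes$. Its size counts all gates, including the inputs. A \emph{$(\min,+)$-circuit for $\Gamma$} may use real constants and must output $Z$ for all real $u$ and all $d\le0$. This is the usual model of dynamic programming. It imposes no order on the variables.

\section{The coupling width of the constraint language $\Gamma$}\label{sec:width}
\begin{definition}
A \emph{coupling system} of length $n$ consists of words $a,b\in D^n$, pairwise disjoint pairs $e_1,\dots,e_m\subseteq[n]$, called \emph{chords}, and occurrences $\tau^1,\dots,\tau^m$ that contain $a$, such that
\[
b_p\notin\tau^t_p\iff p\in e_t\qquad\text{for all } t\in[m] \text{ and } p\in e_1\cup\dots\cup e_m .
\]
Its \emph{graph} is the path $1,2,\dots,n$ together with the chords. The \emph{coupling width} $w(\Gamma)$ is the largest treewidth of the graph of a coupling system of length $12l^2$.
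\end{definition}

Thus, if we allow the letters $a_p,b_p$ at the ends of the chords and fix $a$ elsewhere, then $\tau^t$ becomes a pairwise interaction on $e_t$. The ends of a chord are at distance less than $l$, so $1\le w\le l-1$.

Suppose that $m$ chords cross the gap between $p$ and $p+1$. Cut their predicates after position $p$. Each of these prefixes can be violated alone, by changing $a$ at the left end of its chord. Hence their $2^m$ intersections are distinct members of $\clos$. Since treewidth is at most cutwidth, we get $w\le\log|\clos|+1$.

\begin{definition}
The language $\Gamma$ is \emph{chained} if it contains $\{c\}\times\{c'\}$ for all $c,c'\in D$, and every letter $c$ has a companion $\tilde c\ne c$ such that each factor of a predicate of arity at least $3$ that contains $c$ also contains $\tilde c$.
\end{definition}

The next three theorems are proved in Sections~\ref{sec:alg}, \ref{sec:lower} and~\ref{sec:tight}.

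\begin{theorem}\label{thm:alg}
Given a simple language $\Gamma$ and $n$, one can construct a circuit that solves $PPSS^\oplus(\Gamma,\mathcal R)$ over every commutative semiring. Its size and the time of the deterministic construction are at most
\[
n\cdot2^{Q\log^2N},\qquad Q=2^{\cO\left(\sqrt{\log l\cdot\log(w\log l)}\right)}.
\]
The value of $w$ need not be known.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a constant $\gamma>0$ such that the following holds for every chained simple language with $w$ large enough and every $n\ge12l^2$.
\begin{enumerate}
\item[(a)] Every $(\min,+)$-circuit for $\Gamma$ has size at least $(4/3)^{2w/9}$.
\item[(b)] Every extended formulation of $P(\Gamma,n)$ has size $2^{\Omega(w^{\gamma/4})}$.
\item[(c)] Maximum independent set on planar graphs of maximum degree $3$ with at most $w^\gamma$ vertices reduces to $PPM^-(\Gamma)$ in time $(nN)^{\cO(1)}$, given advice of that size which depends only on $\Gamma$.
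\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:tight}
For all integers $r\ge3$ and $h\ge1$ there is a chained simple language with $\log l=\Theta(h^2\log r)$, $N=l^{\cO(1)}$ and $w=\cO(rh)$, for which every $(\min,+)$-circuit with $n=l$ has size $2^{\Omega((r-1)^h)}$.
\end{theorem}

For $h\le r$ these languages have $\log(w\log l)=\cO(\log r)$, and therefore $(r-1)^h=2^{\Omega(\sqrt{\log l\cdot\log(w\log l)})}$. So only the hidden constant in the expression for $Q$ can be improved.

To speak about arbitrary algorithms we use the following hypothesis.
\begin{quote}
(H) There is $\delta>0$ such that, for all large $m$, satisfiability of formulas of length $m$ has no Boolean circuits of size $2^{m^\delta}$.
\end{quote}
The $2^{o(m)}$-time satisfiability algorithms announced in 2026 (see~\cite{KPSXZ}) are compatible with (H).

\begin{theorem}\label{thm:dich}
Consider a sequence of chained simple languages with $l\to\infty$ and $\log N=l^{o(1)}$. The following are equivalent:
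\begin{enumerate}
\item $w=l^{o(1)}$;
\item $Z$ has circuits of size $n\cdot 2^{l^{o(1)}}$ that are correct over every commutative semiring;
\item there are $(\min,+)$-circuits of size $n^{\cO(1)}2^{l^{o(1)}}$;
\item $P(\Gamma,n)$ has extended formulations of size $n^{\cO(1)}2^{l^{o(1)}}$.
\end{enumerate}
Under (H) they are also equivalent to each of the following:
\begin{enumerate}
\setcounter{enumi}{4}
\item $PPM^-(\Gamma)$ is solvable in time $2^{l^{o(1)}}$ times a polynomial in the input length;
\item $Z$ is computable over $(\mathbb Q,+,\times)$ within such a time bound.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:alg}, statement 1 implies 2, 5 and 6. Here all intermediate rational numbers have polynomial length, since every gate computes a sum of distinct multilinear monomials. Clearly 2 implies 3. It also implies 4, because the Newton polytope of a multilinear polynomial has an extended formulation of size polynomial in the size of any monotone circuit for it~\cite{HY,CDD}.

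If 1 fails, then $w\ge l^\varepsilon$ for some $\varepsilon>0$ and infinitely many languages. Take $n=12l^2$. Parts (a) and (b) of Theorem~\ref{thm:lower} refute 3 and 4. The problem in part (c) is NP-hard~\cite{GJ}. So 5 would give circuits of size $2^{m^{o(1)}}$ for satisfiability, for infinitely many lengths $m=l^{\Omega(1)}$, contrary to (H). The reduction uses integer weights $f$ of magnitude $l^{\cO(1)}$. If we replace them by $2^{-Cf}$ with $C=\lceil n\log|D|\rceil+1$, then the minimum can be read from the partition function. Thus 6 contradicts (H) too.
\end{proof}

\section{Algorithm for $PPSS^\oplus(\Gamma,\mathcal R)$}\label{sec:alg}
The algorithm splits the sum into cases until it factors into two smaller sums. We cannot afford enough cases to reduce the whole model to one of small treewidth. We can afford this for its quotient by a partition into few intervals (Lemma~\ref{lem:simplify}). We then refine the partition, only where this is needed to locate a separator (Lemmas~\ref{lem:zoom} and~\ref{lem:start}).

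\subsection{States and questions}
A \emph{state} is a triple $(V,\Omega,S)$, where $V\subseteq[n]$, $\Omega$ is a nonempty box, and $S$ is a set of occurrences that meet $\Omega$. We say that $\tau\in S$ \emph{depends} on $p$ if $\Omega_p\not\subseteq\tau_p$, and we require that this happens only for $p\in V$. The value of the state is
\[
Z(V,\Omega,S)=\bigoplus_{y\in\prod_{p\in V}\Omega_p}\ \bigotimes_{p\in V}u_p(y_p)\otimes\bigotimes_{\tau\in S:\ y\in\prod_{p\in V}\tau_p}(\one\oplus d_\tau).
\]
We want the value of $([n],D^n,\Lambda)$. There are two kinds of \emph{questions}.
\begin{itemize}
\item The question $(p,c)$, where $p\in V$, $c\in\Omega_p$ and $|\Omega_p|\ge2$. The positive answer replaces $\Omega_p$ by $\{c\}$, and the negative one by $\Omega_p\setminus\{c\}$.
\item The question $\tau$, where $\tau\in S$. Both answers remove $\tau$ from $S$. The positive one also replaces $\Omega$ by $\Omega\cap\tau$.
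\end{itemize}
After each answer we discard the occurrences that no longer meet $\Omega$. The old value equals $Z_{\rm yes}\oplus Z_{\rm no}$ for the first kind and $(d_\tau\otimes Z_{\rm yes})\oplus Z_{\rm no}$ for the second. We can \emph{fix} a position $p$, that is, achieve $|\Omega_p|=1$, with at most one positive answer.

In each tree of questions below, all positions and spans involved lie in one segment of length at most $12l^2$. So there are $N^{\cO(1)}$ possible questions, and none is repeated on a branch. A branch is determined by its positive answers. Hence a tree with at most $t\ge1$ positive answers on each branch has size $N^{\cO(t)}$.

A \emph{link} is a tuple $(\tau,p,c,p',c')$ with $\tau\in S$, $p<p'$, $c\in\Omega_p\setminus\tau_p$ and $c'\in\Omega_{p'}\setminus\tau_{p'}$. Its \emph{ends} are $p,p'$, and its \emph{letters} are the pairs $(p,c),(p',c')$. An occurrence depends on two given positions exactly when it has a link with these ends. Answers never create links.

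Let $V$ be partitioned into \emph{parts}, each consisting of consecutive elements of $V$. The graph $H$ has the parts as vertices. Two parts are adjacent if they are consecutive or if they contain the two ends of a link.

\begin{lemma}\label{lem:simplify}
Suppose that there are at most $s$ parts, and that the occurrences with a link between different parts have their spans in one segment of length at most $12l^2$. Then there is a tree of questions, with $\cO(s^4\log N)$ positive answers on each branch, such that $H$ has treewidth at most $w$ at every leaf.
\end{lemma}
\begin{proof}
Sort the links between different parts into classes, one for each pair of parts. There are fewer than $s^2$ classes, each of size $N^{\cO(1)}$. A pair $(p,c)$ with $c\in\Omega_p$ \emph{spoils} a link of $\tau$ if $p$ is an end of the link or $c\notin\tau_p$. In that case $(p,c)$ is a legal question, and the positive answer destroys the link. We alternate two steps.

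\emph{Step 1.} As long as some pair spoils at least a $1/(4s^2)$ fraction of some nonempty class, ask this pair.

\emph{Step 2.} Let $E_1,\dots,E_m$ be the nonempty classes at this moment. For $t=1,\dots,m$ in turn, find a link of $E_t$ that still exists and is not spoiled by a letter of $e_1,\dots,e_{t-1}$, and ask about its occurrence. After a negative answer look for another such link. After a positive answer call the link $e_t$ and its occurrence $\tau^t$. If there is no such link, return to Step 1. If all of $e_1,\dots,e_m$ are found, stop.

A positive answer in Step 1 multiplies the size of some class by at most $1-1/(4s^2)$. This happens $\cO(s^4\log N)$ times. Suppose that Step 2 fails at $t$. Then every remaining link of $E_t$ is spoiled by one of fewer than $2s^2$ letters, each of which spoils less than $|E_t|/(4s^2)$ links of $E_t$. So this class has been halved. Hence Step 2 is run $\cO(s^2\log N)$ times, with fewer than $s^2$ positive answers each time.

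When we stop, choose any $a$ in the final box. It lies in all $\tau^t$. The links $e_t$ have pairwise disjoint ends, since no link is spoiled by a letter of an earlier one. Let $b$ be a word that carries their letters at these ends. Let $(p,c)$ be a letter of $e_t$, so that $c\notin\tau^t_p$. For $i<t$ we have $c\in\tau^i_p$, because the box was already inside $\tau^i$ when $e_t$ was chosen. For $i>t$ we have $c\in\tau^i_p$, because $(p,c)$ does not spoil $e_i$. Thus we have a coupling system. Its spans fit into $12l^2$ positions, so its graph has treewidth at most $w$. Extend the parts to segments that partition $[n]$, and contract these segments. The resulting minor contains $H$.
\end{proof}

\subsection{Rounds and barriers}
Put $\kappa=w+1\le l$ and $\lambda=\lceil\log(12l^2)\rceil$. We use a standard property of treewidth.
\begin{quote}
(F) Let a graph of treewidth less than $\kappa$ have nonnegative vertex weights, and let $r\ge1$ be an integer. Then one can delete at most $r\kappa$ vertices so that each component has at most a $1/r$ fraction of the total weight.
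\end{quote}
To see this, root a tree decomposition, delete a lowest bag whose subtree has more than this weight, set that subtree aside, and repeat.

Parts will be \emph{open} or \emph{closed}. Initially they are open. Let $H^\circ$ be the subgraph of $H$ induced by the open parts. A \emph{round} consists of the following actions:
\begin{enumerate}
\item apply Lemma~\ref{lem:simplify};
\item select a set of open parts;
\item fix and close every selected part that is a single position, and cut every other selected part into two halves whose sizes differ by at most one.
\end{enumerate}
In this subsection we assume that Lemma~\ref{lem:simplify} is applicable and that selected parts have at most $2^\lambda$ positions. Both conditions hold where the rounds are used in Section~\ref{sec:assemble}.

Consider a path in the current graph $H^\circ$. Links only disappear, and closed parts stay closed. So at any earlier moment the parts that contained the path formed a walk in $H^\circ$. Moreover,
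\begin{equation}\label{eq:overlap}
\text{an open part has been contained in a selected part in at most $\lambda$ rounds,}
\end{equation}
since each such round halved the part that contained it.

\begin{definition}
Let $K\ge1$ be an integer and $q=5\kappa K$. A \emph{barrier of order $K$} is a division of the open parts into classes $A,L_1,\dots,L_q,B$, possibly empty, such that every edge of $H^\circ$ joins equal or consecutive classes, and the \emph{interior} $L=L_1\cup\dots\cup L_q$ has at most $qK$ parts.
\end{definition}
We identify a class with the set of its positions, so that $|L|$ counts positions. The next lemma is the main step. It shrinks the interior by any factor $M$, while the order grows by a factor that does not depend on $M$.

\begin{lemma}\label{lem:zoom}
Let $(A,L,B)$ be a barrier of order $K$ and let $M\ge1$ be an integer. Put $K'=6\lambda\kappa K$ and $q'=5\kappa K'$. After $R=2M\lambda q'$ rounds, each selecting at most $2\kappa K$ parts inside $L$, we obtain a barrier $(A',L',B')$ of order $K'$ with $A'\supseteq A$, $B'\supseteq B$ and $|L'|\le|L|/M$.
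\end{lemma}
\begin{proof}
Call the at most $qK$ parts of $L$ at the start the \emph{old} parts. At every later time they are disjoint connected subgraphs of $H$, because consecutive parts are adjacent in $H$ whether or not they are closed.

In each round, give weight $1$ to the first current part of each old part, and weight $0$ to all other parts. Apply (F) to $H$ with $r=2K$. We obtain a set $X$ of at most $2\kappa K$ parts, such that each component of $H-X$ has weight at most $q/2$. An old part that contains no member of $X$ lies in one component. Hence every component meets at most $q/2+2\kappa K<q$ old parts. Select the open members of $X$ that lie in $L$.

A path of $H^\circ$ from $A$ to $B$ has a subpath inside $L$ that meets each of $L_1,\dots,L_q$. This subpath meets at least $q$ old parts, so it contains a selected part.

After all the rounds, a path of $H^\circ$ from $A$ to $B$ therefore meets a selected part of every round. By~\eqref{eq:overlap} it has at least $R/\lambda=2Mq'$ parts in $L$. So the sets of parts at distance $1,2,\dots,2Mq'$ from $A$ all lie in $L$. Arrange these sets into $2M$ groups of $q'$ consecutive ones.

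The number of parts inside $L$ is now at most $qK+2\kappa KR\le3\kappa KR$. Fewer than $M$ groups have more than $3\kappa KR/M=q'K'$ parts, and fewer than $M$ groups have more than $|L|/M$ positions. Take a group of neither kind as the new interior. Let $A'$ consist of the open parts that are closer to $A$, and let $B'$ consist of the remaining open parts.
\end{proof}

\begin{lemma}\label{lem:start}
Let $2\le\nu=|V|\le2^\lambda$, $K=33\kappa\lambda^2$ and $q=5\kappa K$. Start with $V$ as a single part. After $R=2\lambda^2q$ rounds, each selecting at most $16\kappa$ parts, we obtain a barrier of order $K$ with $|A\cup L|\le7\nu/8$ and $|L\cup B|\le7\nu/8$.
\end{lemma}
\begin{proof}
In each round apply (F) with $r=16$, weighting parts by their sizes, and select the open members of the resulting set $X$. At the end there are at most $1+16\kappa R\le qK$ parts. Distances below are taken in the final graph $H^\circ$.

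We claim that a ball of radius $(\lambda-1)q$ around an open part $I$ has at most $\nu/8$ positions. Each part of the ball is joined to $I$ by a path with at most $\lambda q$ parts. By~\eqref{eq:overlap} this path meets selected parts in at most $R/2$ rounds. In all other rounds its ends lie in one component of $H-X$. Such a component has at most $\nu/16$ positions, so the claim follows by double counting.

Let $U$ be the set of open parts and $A=\emptyset$. While $U\ne\emptyset$ and $|A|<\nu/8$, do the following. Choose $I\in U$, and let $v_i$ count the positions in the parts of $U$ within distance $iq$ of $I$. Since $v_0\ge1$ and $v_\lambda\le2^\lambda$, some $i<\lambda$ has $v_{i+1}\le2v_i$. Add to $A$ the parts of $U$ within distance $iq$ of $I$, and remove from $U$ those within distance $(i+1)q$.

By the claim we finish with $|A|<\nu/4$, so fewer than $\nu/2$ positions have been removed from $U$. Let $L_i$ consist of the parts at distance $i$ from $A$, for $i\in[q]$, and let $B$ consist of the other open parts outside $A$. All of $A\cup L$ has been removed, so $|A\cup L|<\nu/2$. Finally, either $|A|\ge\nu/8$, or $U=\emptyset$ and fewer than $\nu/2$ positions are open. In both cases $|L\cup B|\le7\nu/8$.
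\end{proof}

\subsection{Assembling the circuit}\label{sec:assemble}
Choose
\[
h=\Big\lceil\sqrt{\log l/\log(\lambda\kappa)}\,\Big\rceil,\qquad M=\big\lfloor(12l^2)^{1/h}\big\rfloor+1 .
\]
If a barrier has $|L|\le12l^2$, then $h$ applications of Lemma~\ref{lem:zoom} make its interior empty. No link then joins $A$ to $B$, and no occurrence depends on a closed position. Let $S_B$ be the set of occurrences that depend on a position of $B$, and let $S_A=S\setminus S_B$. Writing $\Omega_p=\{c_p\}$ for closed $p$, we get
\begin{equation}\label{eq:factor}
Z(V,\Omega,S)=Z(A,\Omega,S_A)\otimes Z(B,\Omega,S_B)\otimes\bigotimes_{p\text{ closed}}u_p(c_p).
\end{equation}

\begin{algorithm}[h]
\caption{Computing $Z(V,\Omega,S)$ for $V$ inside a segment of length $10\kappa l+4l$}\label{alg}
\begin{algorithmic}[1]
\State If $|V|\le1$, evaluate the sum directly and return.
\State Starting from one open part $V$, build a tree of questions by applying Lemma~\ref{lem:start} once and Lemma~\ref{lem:zoom} $h$ times.
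\State At every leaf evaluate~\eqref{eq:factor} by two recursive calls.
\State Combine the values along the tree and return the value at its root.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\emph{Short segments.} In Algorithm~\ref{alg}, the spans that meet $V$ lie in a segment of length at most $10\kappa l+6l\le12l^2$. So the lemmas apply. The orders of the barriers are at most $33\kappa\lambda^2(6\lambda\kappa)^h$. Hence the numbers of rounds and of parts in one tree are at most $s=M(\lambda\kappa)^{\cO(h)}$. Since $\log(\lambda\kappa)=\cO(\log l)$, we have
\[
\log s=\cO\Big(\frac{\log l}{h}+h\log(\lambda\kappa)\Big)=\cO\Big(\sqrt{\log l\cdot\log(w\log l)}\Big).
\]
A branch has $\cO(s^5\log N)$ positive answers, including those used for fixing. So the tree has size $2^{\cO(s^5\log^2N)}$. The sets in (F) can be found by trying all $2^s$ subsets. By Lemma~\ref{lem:start} both recursive calls have at most $7|V|/8$ positions, so the recursion has depth $\cO(\log l)$. The total cost is $2^{\cO(s^5\log l\log^2N)}$, which has the required form.

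\emph{Long words.} If $n<5\kappa l+4l$, we are done. Otherwise divide $[n]$ into alternating gaps and windows, beginning and ending with a gap. Windows have length $5\kappa l$. Gaps have length $2l$, except that the last one has length in $[2l,5\kappa l+4l)$. Let $m$ be the number of windows.

Consider one window. Let $A$ be everything to its left and $B$ everything to its right, each as a single part. Cut the window into $5\kappa$ parts of length $l$. This is a barrier of order $1$ for $V=[n]$. Apply Lemma~\ref{lem:zoom} $h$ times. Only parts inside the window are selected, and every link between different parts has an end in the window. So the resulting tree reads and changes only the occurrences whose spans meet the window, and the sets $\Omega_p$ at distance less than $l$ from it. In particular the lemmas apply, the tree obeys the size bound above, and the trees of different windows do not interact.

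Choose a leaf $\xi_j$ in the tree of each window $j$. The open positions split into sets $V_0,\dots,V_m$. Here $V_j$ consists of the $B$-side of window $j$, the next gap, and the $A$-side of window $j+1$, with missing windows omitted. An occurrence whose span meets window $j$ is assigned to $V_{j-1}$ or $V_j$ as in~\eqref{eq:factor}. Every other occurrence is assigned to the set that contains its gap. The value $Z_j$ of the state on $V_j$ depends only on $\xi_j$ and $\xi_{j+1}$. Therefore
\[
Z=\bigoplus_{\xi_1,\dots,\xi_m}\ \bigotimes_{j=1}^m g_j(\xi_j)\otimes\bigotimes_{j=0}^m Z_j(\xi_j,\xi_{j+1}),
\]
where $\xi_0,\xi_{m+1}$ are dummy indices and $g_j(\xi_j)$ is the product of the weights $d_\tau$ from positive answers and the unary weights of closed positions. We compute each $Z_j(\xi_j,\xi_{j+1})$ by Algorithm~\ref{alg}, and the sum by $\cO(n)$ matrix--vector products.

\emph{Unknown width.} Run the construction with $\kappa=2,3,\dots$, and abandon a run if a set required by (F) does not exist. The treewidth bound was used only to provide these sets, so every completed run is correct. The run with $\kappa=w+1$ is never abandoned.
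\end{proof}

\section{Lower bounds in terms of $w(\Gamma)$}\label{sec:lower}
Fix a $(\min,+)$-circuit for $\Gamma$. A \emph{parse tree} is obtained by unfolding the circuit from its output and keeping one child of every $\min$-gate. Its \emph{monomial} is the sum of the weights at its leaves, without the constants.

\begin{lemma}\label{lem:rect}
Every monomial is that of a configuration, and every saturated configuration has a parse tree. For each gate $g$ in a parse tree, the set $X_g$ of positions whose unary weights occur below $g$ depends only on $g$. Let $W_g$ be the set of words whose saturated configuration has a parse tree containing $g$. Then for every occurrence $\tau$ one of the following holds:
\begin{itemize}
\item no word of $W_g$ lies in $\tau$;
\item $x_p\in\tau_p$ for all $x\in W_g$ and $p\in X_g$;
\item $x_p\in\tau_p$ for all $x\in W_g$ and $p\notin X_g$.
\end{itemize}
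\end{lemma}
\begin{proof}
Scaling the weights to infinity shows that $Z$ is the minimum of the monomials. Fix a monomial. Taking $u_p\equiv1$ or $u_p\equiv-1$, with all other weights zero, shows that it contains exactly one unary weight at each position. These define a word $x$. Now let $u_p(x_p)=0$ and make the other unary weights large. Taking $d_\tau=-1$ for one $\tau$ and $0$ for the others shows that $d_\tau$ has multiplicity at most $[x\in\tau]$. For any word $x$, the same unary weights with all $d_\tau=-1$ make its saturated configuration the unique optimum. This proves the first statement.

Replacing the subtree at a copy of $g$ by another subtree rooted at $g$ gives a parse tree. Hence $X_g$ is well defined. Suppose that $y\in W_g\cap\tau$, and take a corresponding parse tree. If $d_\tau$ occurs below $g$, graft this subtree into the tree of any $x\in W_g$. We get a configuration that contains $\tau$ and agrees with $x$ outside $X_g$, so the third alternative holds. If $d_\tau$ occurs elsewhere, the opposite graft gives the second alternative.
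\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a coupling system whose graph $G$ has treewidth $w$, and pad it to length $n$. Drop the chords that are path edges. The remaining occurrences have arity at least $3$. At every position that is not an end of a remaining chord, put $b_p=\tilde a_p$. For a chord $e$ let $\tau^e$ be its occurrence. For a path edge $e=\{p,p+1\}$ let $\tau^e$ be the bigram $a_pa_{p+1}$ placed there. On the cube $C=\prod_p\{a_p,b_p\}$, a word lies in $\tau^e$ exactly when it agrees with $a$ on $e$. The graph $G$ has maximum degree at most $3$.

(a) The sets $X_g$ of a parse tree define a binary tree with leaf set $[n]$. Suppose that at most $k$ edges of $G$ leave each of these sets. Route every edge of $G$ through the tree, and put its smaller end into the bags of all nodes on the route. Put also each vertex into the bag of its own leaf. This is a tree decomposition of width at most $3k/2$. So every parse tree contains a gate $g$ with at least $2w/3$ edges leaving $X_g$. These edges form a bipartite graph of maximum degree at most $3$, and so they include a matching of size at least $2w/9$.

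On each edge of the matching, Lemma~\ref{lem:rect} excludes at least one of the four pairs of letters. Hence $|W_g\cap C|\le(3/4)^{2w/9}|C|$. The sets $W_g$ of such gates cover $C$, which proves (a).

(b), (c) By the polynomial grid theorem~\cite{CC}, $G$ has a square grid minor of side $w^{\Omega(1)}$. This minor and the coupling system are the advice. A planar graph of maximum degree $3$ with $m$ vertices can be embedded in a grid of side $\cO(m)$ in polynomial time~\cite{Val}, and a minor of maximum degree $3$ yields a subdivision. So there is $\gamma>0$ with the following property. For every such graph $J$ with $m\le w^\gamma$, we can find in $G$ a subdivision of $J$ in which every edge becomes a path of length at least $2$.

Since chords are disjoint, each of these paths contains an edge $\{p,p+1\}$. Choose one in each path and call it a conflict edge. Call the other edges of the subdivision equality edges. For a configuration $(x,T)$ put $z_p=[x_p\ne b_p]$ and $y_e=[\tau^e\in T]$. For a conflict edge $e=\{p,p+1\}$, let $y'_e$ count the members of $T$ among the bigrams $a_pb_{p+1}$, $b_pa_{p+1}$, $b_pb_{p+1}$ placed on $e$. Define the affine function
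\[
\Pi=\sum_{\text{equality }e=\{p,p'\}}(z_p+z_{p'}-2y_e)+\sum_{\text{conflict }e}(1-y'_e).
\]
Every summand is a nonnegative integer. If $\Pi=0$, then $z$ is constant along equality edges and is not $1$ at both ends of a conflict edge. So $z$ restricted to the vertices of $J$ is an independent set. Conversely, every independent set extends along the equality edges to a word of $C$ whose saturated configuration has $\Pi=0$.

Thus a face of $P(\Gamma,n)$ projects onto the stable set polytope of $J$. Avis and Tiwary~\cite{AT} construct cubic planar graphs with $\cO(m)$ vertices for which this polytope needs extended formulations of size $2^{\Omega(m^{1/4})}$. This gives (b). Finally, $(m+1)\Pi-\sum_{p\in V(J)}z_p$ has nonpositive pattern weights, and its minimum is minus the independence number of $J$. This gives (c).
\end{proof}

\section{A matching bound on $Q$}\label{sec:tight}
We construct the languages of Theorem~\ref{thm:tight}. They consist of parallel bundles of pairwise interactions, each bundle interrupted at a different place. Shared variables tie the bundles together, so that a circuit has to cut all of them at nearly the same place. A coupling system cannot use a shared variable without interrupting all the bundles there.

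Put $m=(r-1)^h$, $\Delta=3m$ and $\ell=(r+1)\Delta$. A \emph{$j$-block} is a segment with a list of $r^j$ left terminals and a list of $r^j$ right terminals. To \emph{join} two $j$-blocks means to add, for every $i$, a \emph{wire} from the $i$-th right terminal of the first to the $i$-th left terminal of the second.
\begin{itemize}
\item A $0$-block is one position, which is both its left and its right terminal.
\item A $(j+1)$-block is a concatenation of $r$ \emph{rows}, each made of $\ell$ $j$-blocks, and of one more row of single positions $g_1,\dots,g_\ell$, called \emph{switches}. In row $i\le r$, the blocks $c$ and $c+1$ are joined for all $c\in[\ell-1]$ except $c=i\Delta$. We call this place the \emph{break} of the row. The wires added for a given $c$ form \emph{column} $c$ and are \emph{controlled} by $g_c$. The left terminals are those of the first blocks of the rows $1,\dots,r$, in this order. The right terminals are those of the last blocks.
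\end{itemize}
Concatenate $\ell$ $h$-blocks and join consecutive ones by uncontrolled wires. Let $l$ be the total length. Then $\ell^{h+1}\le l\le\ell((r+1)\ell)^h$, so $\log l=\Theta(h^2\log r)$. Each position has at most one wire to its left and one to its right, and switches have none.

Let $D=[l]\times\{0,1\}\times\{0,1\}$. We call the first coordinate of a letter its \emph{address} and the second its \emph{bit}. The language $\Gamma$ contains all bigrams and the following predicates of arity $l$. Each of them requires address $p$ at place $p$ for all $p$, and ignores the third coordinate. An uncontrolled wire has one predicate, which requires bit $1$ at both its ends. A controlled wire has one predicate for each $v\in\{0,1\}$, which in addition requires bit $v$ at the switch. This language is simple and chained, and $N=l^{\cO(1)}$.

\begin{lemma}\label{lem:smallw}
This language has $w=\cO(rh)$.
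\end{lemma}
\begin{proof}
Consider a coupling system. Bigrams give only path edges, so we drop them. The other occurrences contain a common word, so the addresses force their spans to be equal or disjoint. It suffices to bound the treewidth on one span, and we may assume that it carries at least two chords. At an end $p$ of one chord, the letter $b_p$ is accepted by another occurrence. So it has the correct address, and it violates its own occurrence through its bit. Therefore every chord is a wire, or joins a switch to an end of a wire in its column. In the second case call the column \emph{dead}. A dead column supplies no other chord, since any of its occurrences that contains $a$ rejects the letter of $b$ at the switch.

A \emph{$j$-strip} is a graph of the following kind. Concatenate any number of $j$-blocks, take the path through all positions, join consecutive blocks, and add inside the blocks any chords that obey the rules just found. Let $t_j$ be the largest treewidth of a $j$-strip. We have $t_0=1$, and we show that $t_{j+1}\le t_j+\cO(r)$.

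In a $(j+1)$-strip, let \emph{track} $i$ be the union of the $i$-th rows of its blocks. Tracks $1,\dots,r$ induce subgraphs of $j$-strips, and track $r+1$ induces one path in each block. In block number $\beta$, give \emph{time} $(\beta-1)\ell+c$ to the switch $g_c$ and to the $c$-th $j$-block of every row. Edges inside a track join equal or consecutive times.

Let $Y_\beta$ consist of the first and last positions of all rows of block $\beta$, and of the ends of the path edges across its breaks. For a dead column of a $(j+1)$-block, let $X$ consist of the ends of its chord and the ends of the $r+1$ path edges that cross this column inside the rows. All these sets have size $\cO(r)$. Mark their elements. Every edge between tracks, and every edge of a track across its break or across such a dead column, has both ends in one set $X$ or in one set $Y_\beta\cup Y_{\beta+1}$. Call all other edges \emph{ordinary}.

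For a time $t$ in block $\beta$, form a bag from $Y_{\beta-1}$, $Y_\beta$, $Y_{\beta+1}$ and the sets $X$ nearest to $t$ on either side. Each marked vertex lies in consecutive bags, including the bag of its own time. A subgraph connected by ordinary edges lies in one track, meets at most two consecutive blocks, and crosses none of these dead columns. So all its marked vertices lie in one bag. Consequently the bags form a path decomposition of the marked vertices, and each component of the unmarked vertices has all its neighbours in one bag. Such a component has treewidth at most $t_j$. Attaching its decomposition, with that bag added to all its bags, proves the recurrence.
\end{proof}

Now colour the positions $[l]$ with two colours. A path edge or a wire is \emph{split} if its ends have different colours. A switch is \emph{split} if its colour differs from that of an end of some wire that it controls.

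\begin{lemma}\label{lem:colour}
If each colour is used at least $l/3$ times, then there are at least $m$ split path edges, or at least $m$ split switches, or at least $m$ split wires.
\end{lemma}
\begin{proof}
Assume that the first two alternatives fail. A \emph{$j$-run} is a sequence of $j$-blocks, each joined to the next, whose first and last blocks are monochromatic and have different colours. We prove by induction that a $j$-run contains at least $(r-1)^j$ split wires. For $j=0$ this is clear.

In a $(j+1)$-run define tracks and times as above. Call a time \emph{good} if all positions of its $r$ $j$-blocks have one colour. Fewer than $m$ times contain a $j$-block that is not monochromatic, since such a block contains a split path edge. Any other time that is not good has two monochromatic $j$-blocks of different colours. This time borders a column of its $(j+1)$-block that is not a break of any row, because $\Delta\ge3$. The switch of that column is split, and it serves at most two times. So fewer than $3m=\Delta$ times are not good.

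The first and last times are good and have different colours. Hence there are good times of different colours at distance at most $\Delta$. At most one break lies between them. So they bound a $j$-run in at least $r-1$ tracks. These runs are disjoint, which completes the induction.

Fewer than $m$ of the $\ell\ge12m$ $h$-blocks are not monochromatic, so they cover less than $l/3$ positions. Thus each colour fills some $h$-block, and there is an $h$-run. It contains $(r-1)^h=m$ split wires.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
By Lemma~\ref{lem:smallw}, only the circuit bound remains. Let $n=l$. Consider words with correct addresses, third coordinates $0$, and independent uniform bits. Every parse tree contains a gate $g$ with $l/3\le|X_g|\le2l/3$. Colour the positions by membership in $X_g$. We bound the probability of $W_g$ by Lemma~\ref{lem:rect}, in each case of Lemma~\ref{lem:colour}.

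If $m$ path edges are split, then at least $m/2$ of them are disjoint. A bigram on each of them excludes one of the four pairs of bits. The probability is at most $(3/4)^{m/2}$.

If $m$ wires are split, then at least $m/2$ of them are disjoint. Condition on the bits of all switches, and use for each wire the predicate that agrees with them. The probability is again at most $(3/4)^{m/2}$.

If $m$ switches are split, then each of them forms a two-coloured triple with the ends of one of its wires. Each triple meets at most two others, so at least $m/3$ of them are disjoint. The predicate with $v=1$ excludes one of the eight values of the triple. The probability is at most $(7/8)^{m/3}$.

The sets $W_g$ of such gates cover all our words. So the circuit has at least $(8/7)^{m/3}$ gates.
\end{proof}

\section{Examples of small and large $w(\Gamma)$}\label{sec:ex}
\begin{example}
Suppose that $D$ is divided into classes of at least two letters, that long patterns see only the classes, and that all bigrams of letters are present. A language model with long patterns over word clusters and bigrams over words has this form. Such a language is chained.

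More generally, take any simple $\Gamma$. Replace $D$ by $D\times\{0,1\}$ and every factor $\Omega$ by $\Omega\times\{0,1\}$, and add all bigrams. The resulting language $\Gamma^+$ is chained. Coupling systems of $\Gamma$ lift to $\Gamma^+$. Those of $\Gamma^+$ project back once the bigrams are dropped. Hence $w(\Gamma^+)=w(\Gamma)$, and Theorem~\ref{thm:dich} classifies all simple languages with $\log N=l^{o(1)}$ in the presence of a hidden chain.
\end{example}

\begin{example}
Let $D=\{0,1,\#_3,\dots,\#_{2m-1}\}$. For $1\le i<j\le m$ let $\varrho_{ij}$ consist of the words $\#_{i+j}\,y$ with $y\in\{0,1\}^m$ and $y_i=y_j=1$. So the first letter chooses an axis, and the patterns reward pairs that are symmetric about it. In a coupling system the spans are equal or disjoint. If a span has several chords, they are pairs $\{i,j\}$ with a common sum, and hence nested. The graph is outerplanar, so $w\le2$.

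On the other hand, $\lfloor m/2\rfloor$ chords can cross one gap. So the closure has at least $2^{\lfloor m/2\rfloor}$ elements, in either direction of reading. No other fixed order or tree on the variables avoids large cuts. Indeed, a split of $[m]$ with both sides of size at least $m/3$ separates at least $2m^2/9$ pairs, and at least $m/9$ of them have a common sum. Here the decomposition has to depend on the letters, as it does in Algorithm~\ref{alg}.
\end{example}

\begin{example}
Let $D=\{0,1\}$ and let $\Gamma$ consist of the predicate $\{1\}\times D^{l-2}\times\{1\}$. Write the positions in rows of length $l-1$. Any matching of vertical pairs is the chord set of a coupling system. So we can form a brick wall, and $w=\Omega(l)$. By Theorem~\ref{thm:lower}, this single pattern needs $(\min,+)$-circuits of size $2^{\Omega(l)}$ on top of a hidden chain. Without the chain the energy splits into $l-1$ independent paths. Thus the assumption in Theorem~\ref{thm:lower} cannot simply be dropped.
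\end{example}

\section{Conclusions}
For product patterns on a chain with a hidden bit, and with $\log N=l^{o(1)}$, a dependence $2^{l^{\Omega(1)}}$ on the pattern length has a single cause: a pairwise model of treewidth $l^{\Omega(1)}$ obtained by restricting the letters. At this scale, counting, minimization by dynamic programming, and linear programming have the same easy cases. Below this scale the worst case for circuits is $\exp\big(2^{\Theta(\sqrt{\log l\cdot\log(w\log l)})}\big)$ when $N=l^{\cO(1)}$.

Three questions remain open. We do not characterize the languages that are solvable in polynomial time, and Theorem~\ref{thm:tight} shows that even $w=\cO(\sqrt{\log l})$ does not guarantee polynomial circuits. We do not classify languages that are not chained. Finally, for pattern weights that are not of the form $\one\oplus d$ our method needs subtraction, and we do not know the right parameter for circuits without it.

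\end{document}
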